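# Near-Optimal Global Acceleration for Overparameterized Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex, $L$-smooth function over positive semidefinite matrices through a factorization $M=UU^\top$, when the gradient is available only through its products with thin matrices. Nesterov's acceleration is known to work close to the solution, and Zhou, Cao and Gu asked whether it survives random initialization. We show that in the worst case it does not, and we find the rate that replaces it.

We give a randomized method that reaches accuracy $\epsilon$ from any starting point with $\widetilde O(\epsilon^{-2/3})$ products. Its factors have a number of columns polynomial in $1/\epsilon$ and polylogarithmic in the dimension. Suppose further that the objective is strongly convex with condition number $\kappa$, the solution has rank one and constant scale, and the gradient at the solution has spectral norm $O(L)$. Then, from initial distance $R\le1$, the method needs $\widetilde O(\sqrt\kappa\,(1+\kappa R^2)^{1/6})$ products. For $R\gtrsim\kappa^{-1/2}$ we prove a lower bound that matches this up to logarithms. It holds for all randomized algorithms and any number of columns, provided the dimension is larger by a factor polynomial in $\kappa$. The hard instances have a nonzero gradient at the solution. For this class the global complexity is therefore $\widetilde\Theta(\kappa^{2/3})$.

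## 1 Introduction

Our subject is the problem

$$\min_{M\in\mathbb S^d}\ \mathcal L(M)\quad\text{subject to } M\succeq0,\tag{1.1}$$

where $\mathcal L$ is smooth and convex and the solution $M^*=U^*U^{*\top}$ has rank $r\ll d$. Following Burer and Monteiro (2003), large instances are solved in the form

$$\min_{U\in\mathbb R^{d\times s}}\ \mathcal G(U):=\mathcal L(UU^\top),\qquad r\le s\ll d.\tag{1.2}$$

The saving comes from never forming the $d\times d$ matrix $\nabla\mathcal L$. An iteration only multiplies it by a thin matrix, as in $\nabla\mathcal G(U)=2\nabla\mathcal L(UU^\top)U$.

The local theory of (1.2) resembles the convex theory. Let $\mathcal L$ be $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$ and $\widehat L=L+\|\nabla\mathcal L(M^*)\|_2/\|U^*\|_2^2$. Near a well-conditioned $U^*$, factored gradient descent (FGD) needs $O(\widehat L/\mu)$ iterations per digit of accuracy (Bhojanapalli et al., 2016). Accelerated factored gradient descent (AFGD) needs $O((\widehat L/\mu)^{1/2})$, provided it starts within relative distance about $(\mu/\widehat L)^{3/2}$ (Zhou et al., 2020). Zhou et al. left open whether the accelerated rate holds from a random start. More generally, one would like to know how the best possible rate depends on the initialization. There are two difficulties.

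- Spurious local minima do not settle the question, because they disappear once $s>(\kappa-1)^2r/4$ (Zhang, 2022). A convincing lower bound must allow overparameterization and arbitrary algorithms.
- A distant factor may miss directions of $M^*$ entirely. These must be found by an eigenvalue computation on a gradient that keeps changing, and the successive gradients do not commute.

Our contributions are as follows.

1. We propose twisted factored gradient descent (TFGD), which gives different columns of the factor different *complex* step sizes. For every convex smooth $\mathcal L$ that attains its minimum in (1.1), it converges globally with high probability, with error $\widetilde O(k^{-3/2})$ after $k$ products (Theorem 4.1). Under quadratic growth it converges linearly, up to logarithmic factors (Corollary 4.2).
2. We prove a matching lower bound on strongly convex instances with a rank-one solution and $\nabla\mathcal L(M^*)\neq0$, in sufficiently high dimension (Theorem 4.4). In particular, neither AFGD nor any other factored method has a worst-case guarantee at Nesterov's rate from random initialization.

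### 1.1 Comparison with Existing Results

**Table 1.** Complexity for $r=1$, $\|U^*\|_2\asymp1$ and $\widehat L\asymp L$, without constants or logarithms.

| Method | Initial distance | Gradient products | Columns |
|---|---|---|---|
| FGD (Bhojanapalli et al., 2016) | $\kappa^{-1}$ | $\kappa$ | $1$ |
| AFGD (Zhou et al., 2020) | $\kappa^{-3/2}$ | $\kappa^{1/2}$ | $1$ |
| TFGD (this work) | any $R\le1$ | $\kappa^{1/2}(1+\kappa R^2)^{1/6}$ | $\kappa^2$ |
| Lower bound (this work) | $\kappa^{-1/2}\lesssim R\le1$ | $\kappa^{1/2}(\kappa R^2)^{1/6}$ | up to $d/\mathrm{poly}(\kappa)$ |

The closest works are Zhou et al. (2020) and Li and Lin (2020), whose accelerated rates are local. Zhou et al. state their assumptions only on matrices of rank at most $r$. Our upper bound assumes more, namely convexity and smoothness everywhere, and it uses wider factors. Our hard instances satisfy their assumptions on $\mathcal L$.

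Zhang (2022) gives global landscape guarantees for (1.2), and Axiotis and Sviridenko (2022) give a global method whose rank is linear in $\kappa$. Neither result is accelerated. Xu et al. (2024) prove acceleration from a random start for the specific loss $\|M-M^*\|_F^2$ on rectangular matrices.

Conditional gradient sliding and its refinements (Lan and Zhou, 2016; Garber, 2025) use $O(\epsilon^{-1/2})$ full gradients. Each gradient is followed by eigenvector computations, which in our model cost further products. Theorem 4.4 shows that this overhead cannot be removed.

### 1.2 Additional Related Work

Our regret bound adapts the complex interpolation proof of the multivariate Golden–Thompson inequality (Sutter et al., 2017), with the kernel of Hirschman (1952). It plays the role that the classical inequality plays in matrix multiplicative weights (Arora and Kale, 2007). Complex parameters have been used for a different purpose in games (Lorraine et al., 2022).

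Our inner solver monitors convexity as in Carmon et al. (2017). Appending a column along a negative eigenvector appears in Hazan (2008) and Journée et al. (2010). The lower bound builds on Nesterov's (2004) chain and on the use of flat regions to hide random directions (Woodworth and Srebro, 2016). Its constraints are tight instances of the squared-distance triangle inequality used by Arora et al. (2009).

## 2 Notation and Preliminaries

We write $\mathbb S^d$ for the real symmetric matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$. A complex factor $W$ stands for the real factor $[\operatorname{Re}W,\operatorname{Im}W]$, with the corresponding real inner product. We put $\Gamma(W)=\nabla\mathcal L(\operatorname{Re}W\overline W^\top)$, so that $\nabla\mathcal G(W)=2\Gamma(W)W$.

**Assumption 2.1.** The function $\mathcal L:\mathbb S^d\to\mathbb R$ is convex, and its gradient is $L$-Lipschitz in the Frobenius norm. Problem (1.1) has a solution $M^*=U^*U^{*\top}$ of rank $r$.

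Put $\mathcal L^*=\mathcal L(M^*)$ and $S=\nabla\mathcal L(M^*)$. Optimality gives $S\succeq0$ and $SU^*=0$. We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)

$$\mathcal L(M')\ge\mathcal L(M)+\langle\nabla\mathcal L(M),M'-M\rangle+\tfrac1{2L}\|\nabla\mathcal L(M')-\nabla\mathcal L(M)\|_F^2.\tag{2.1}$$

The next assumption follows from $\mu$-strong convexity and is needed only for linear convergence.

**Assumption 2.2.** For all $M\succeq0$, we have $\mathcal L(M)-\mathcal L^*\ge\frac\mu2\|M-M^*\|_F^2$.

**Definition 2.3 (Procrustes distance).** Pad $U$ and $V$ with zero columns to a common size. Then $D(U,V)=\min_O\|U-VO\|_F$, where $O$ ranges over orthogonal matrices.

**Definition 2.4 (Factored oracle).** A call of width $s$ takes $U,V\in\mathbb R^{d\times s}$ and returns $\mathcal L(UU^\top)$ and $\nabla\mathcal L(UU^\top)V$.

Taking $V=U$ gives $\nabla\mathcal G(U)$. Conversely, the last block of $\nabla\mathcal G([U,tV])/(2t)$ is within $Lt^2\|V\|_F^3$ of $\nabla\mathcal L(UU^\top)V$. Thus a call is one factored gradient, up to an arbitrarily small error. All our results count calls and assume exact arithmetic.

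## 3 The Proposed Algorithm

We first recall the proximal point method for (1.2). It minimizes

$$\Phi(W,C)=\mathcal G(W)+\gamma\|W-C\|_F^2$$

over $W$ and then moves the center $C$ to $W$. At the minimizer, $W=(I-H)C$, where $H=\Gamma(\Gamma+\gamma I)^{-1}$ and $\Gamma=\Gamma(W)$.

If the method stalls at a suboptimal value, convexity makes the matrices $H$ negatively correlated with $M^*$. For commuting matrices this would force the product of the factors $I-H$ to grow, which would reveal the missing directions. To handle the general case, we replace $I-H$ by $T(zH)$, where

$$T(u)=1-u+u^2$$

and $z$ is a complex *label* attached to each column. We call this update a *twist*.

**Parameters.** The inputs are $U_0$, $L$, an accuracy $\epsilon$, a failure probability $\delta$, and positive numbers

$$R\ge D(U_0,U^*),\qquad \ell\ge\|S\|_2+L(\|U_0\|_2+R)^2.\tag{3.1}$$

Replacing $\mathcal L(M)$ by $\mathcal L(R^2M)/(LR^4)$, we assume $L=R=1$, so that $\ell\ge1$. For a large absolute constant $c_0$, set

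$$\Lambda=c_0\log\frac{2d\ell(1+1/\epsilon)}{\delta},\qquad \eta=e^{-\Lambda/2},\qquad x_0=\frac1{10\Lambda^2},\qquad\bar\ell=\Lambda^9\ell .$$

There is one stage for each $\Delta=2\ell,\ell,\ell/2,\dots$ exceeding $\epsilon$. It uses

$$\gamma=\Delta+\Delta^{2/3},\quad N=\Big\lceil\frac{\Lambda^4\gamma}\Delta\Big\rceil,\quad\rho^2=\frac{x_0\Delta}{600\gamma N},\quad\nu=\frac\gamma N,\quad q=\Big\lceil\Lambda\Big(1+\frac\Delta{\nu^2}\Big)\Big\rceil.$$

Let $\bar N$ be the sum of $N$ over the stages, and let $J=2\bar N+1$. Put $\beta(t)=\frac{\pi}{2(1+\cosh\pi t)}$. Let $(t_j,\omega_j)_{j\le J}$ be the Gaussian quadrature rule for the probability density proportional to $\beta$ on $[-\Lambda,\Lambda]$. Its weights are positive and sum to one, and it is exact up to degree $4\bar N$. The labels are $z_j=x_0(1+\mathrm it_j)$.

For $0<g\le\bar\ell$, a rescaled Chebyshev polynomial $p_g$ of degree $O(\Lambda\sqrt{\bar\ell/g})$ satisfies

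$$p_g(0)=1,\qquad p_g\ge1\text{ on }(-\infty,0],\qquad|p_g|\le\eta\text{ on }[g,2\bar\ell].$$

Let $n=\deg p_{\gamma/4}$, and define the polynomial

$$h(\lambda)=\frac{\lambda\,(1-p_{\gamma/4}(\lambda+\gamma))}{\lambda+\gamma}.$$

It has degree $n$. It is within $\eta$ of $\lambda/(\lambda+\gamma)$ on $[-\gamma/2,\bar\ell]$ and nonnegative on $[0,\bar\ell]$. Each occurrence of $\Omega$ below is a fresh $d\times2q$ standard Gaussian matrix, or the identity if $2q>d$.

> **Algorithm 1: Twisted Factored Gradient Descent (TFGD)**
>
> Set $W=C=C_{\rm in}:=[\sqrt{\omega_1}U_0,\dots,\sqrt{\omega_J}U_0]$, and give block $j$ the label $z_j$.
>
> In each stage, set $\Gamma_0=\Gamma(W)$ and $Q_0=p_{\nu/8}(\Gamma_0+\frac\nu4I)\Omega$. Repeat the following *pass* until $N$ twists have been made.
>
> 1. Set $W\leftarrow\mathrm{ACCPROX}(W,C)$, $\Gamma=\Gamma(W)$ and $H=h(\Gamma)$.
> 2. Set $\mathcal Q=\operatorname{range}[Q_0,(\Gamma-\Gamma_0)\Omega]$ and $\mathcal K=\sum_{i=0}^{2n}\Gamma^i\mathcal Q$.
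> 3. If a unit vector $v\in\mathcal K$ has $v^\top\Gamma v\le-\gamma/4$, append $\sqrt\gamma\,v/2$ to both $W$ and $C$, with label $z_1$.
> 4. Otherwise, if $\|\nabla_W\Phi(W,C)\|_F\le3\gamma\rho$, make a twist:
>    - Replace each column $c$ of $C$ by $T(zH)c$, where $z$ is its label.
>    - For each $j$, append to $C$ an orthonormal basis of $\mathcal K$ scaled by $\rho/\sqrt{dJ}$, with label $z_j$. Pad $W$ with zero columns.
>
> **Output:** $W$.

The matrices $\Gamma$, $\Gamma_0$ and $H$ are never formed. They are applied to thin matrices through the oracle. The subroutine is Nesterov's method with two stopping tests.

> **Algorithm 2: ACCPROX$(W,C)$**
>
> Let $f(X)=\Phi(X,C)+\gamma\|X-W\|_F^2$, $\alpha=\sqrt{2\gamma/\bar\ell}$, $m=\lceil\alpha^{-1}\log(4\bar\ell/\gamma)\rceil$ and $X_0=V_0=W$.
>
> For $k=0,\dots,m-1$, set
> $$Y_k=\frac{X_k+\alpha V_k}{1+\alpha},\qquad V_{k+1}=(1-\alpha)V_k+\alpha Y_k-\frac{\alpha}{2\gamma}\nabla f(Y_k),$$
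> and let $X_{k+1}$ be whichever of $X_k$ and $Y_k-\nabla f(Y_k)/\bar\ell$ has the smaller value of $f$. Finally set $X_{m+1}=X_m-\nabla f(X_m)/\bar\ell$.
>
> Whenever a new $X_i$ or $Y_j$ is produced, apply these tests, in order, to all points produced so far:
> $$\Phi(X_i,C)\le\Phi(W,C)-\gamma\rho^2,\tag{3.2}$$
> $$f(X_i)<f(Y_j)+\langle\nabla f(Y_j),X_i-Y_j\rangle+\gamma\|X_i-Y_j\|_F^2.\tag{3.3}$$
> Return $X_i$ as soon as a test succeeds. If none does, return $X_m$.

The choice of $\gamma$ balances two costs. For small $\Delta$ and up to logarithms, a stage has $\gamma/\Delta$ twists and $\Delta/\gamma^2$ other passes, each costing $\sqrt{\ell/\gamma}$ calls. The two counts agree at $\gamma=\Delta^{2/3}$.

## 4 Main Theory

We now state the results. Their proofs are in Appendix A.

### 4.1 Oracle complexity of TFGD

Here $\widetilde O$ hides absolute constants and powers of the logarithms of $d$, $1/\delta$, $\ell/(LR^2)$ and $\ell R^2/\epsilon$. In Corollary 4.2 it also hides powers of $\log(\ell/(\mu\sigma_r^2))$, where $\sigma_r$ is the $r$-th singular value of $U^*$.

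**Theorem 4.1.** Suppose Assumption 2.1 holds. Let $U_0\in\mathbb R^{d\times r_0}$ be arbitrary, let $R$ and $\ell$ satisfy (3.1), and let $0<\epsilon\le\ell R^2$ and $0<\delta<1$. With probability at least $1-\delta$, TFGD returns $W$ with $\mathcal G(W)-\mathcal L^*\le\epsilon$ after

$$\widetilde O\Bigg(\sqrt{\frac{\ell R^2}\epsilon}\,\Big(1+\frac{LR^4}\epsilon\Big)^{1/6}\Bigg)$$

calls. The calls and the output have width $\widetilde O(r_0(\ell R^2/\epsilon)^2)$.

For $\epsilon\ge LR^4$ this is Nesterov's rate. For smaller $\epsilon$ it scales as $\epsilon^{-2/3}$. Restarting gives the following.

**Corollary 4.2.** Suppose in addition that Assumption 2.2 holds and that $\mu$, $r$ and $\sigma_r$ are known. With probability at least $1-\delta$, restarted TFGD returns $U\in\mathbb R^{d\times r}$ with $\mathcal G(U)-\mathcal L^*\le\epsilon$ after

$$\widetilde O\Bigg(\sqrt{\frac{\ell}{\mu\sigma_r^2}}\,\Big(1+\frac{LR^2}{\mu\sigma_r^2}\Big)^{1/6}\Bigg)$$

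calls of width $\widetilde O\big((r_0+r)(\ell/(\mu\sigma_r^2))^2\big)$.

**Remark 4.3.** Let $\tau=\|U^*\|_2/\sigma_r$, and take $\ell$ of the smallest order allowed by (3.1). For $R\le\sigma_r/\sqrt\kappa$, the bound is $\widetilde O(\tau(\widehat L/\mu)^{1/2})$, where the AFGD bound has $\tau^3$. Without a warm start, one can take $U_0=0$ and $R=\|U^*\|_F$. This gives $\widetilde O(r^{2/3}\tau^{4/3}(\widehat L/\mu)^{1/2}\kappa^{1/6})$.

### 4.2 Lower bound for all factored methods

**Theorem 4.4.** There are absolute constants $c,c'>0$ with the following property. Let $\mu>0$, $\widehat L\ge2L$ and $0<R\le1$ satisfy $LR^2/\mu\ge c'$, and let $s\ge1$. There exist a dimension $d\le s(\widehat L/\mu)^{c'}$, a unit vector $U_0\in\mathbb R^d$, and a random function $\mathcal L$ such that:

1. Every realization is $\mu$-strongly convex and $L$-smooth on $\mathbb S^d$. Its solution in (1.1) has rank one, with $1\le\|U^*\|_2\le\sqrt2$, $D(U_0,U^*)\le R$ and $L+\|\nabla\mathcal L(M^*)\|_2\le\widehat L$.
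2. Suppose a randomized algorithm makes at most
$$c\,\sqrt{\widehat L/\mu}\;(LR^2/\mu)^{1/6}$$
calls of width $s$ and outputs $U\in\mathbb R^{d\times s}$. Then $\mathcal G(U)-\mathcal L^*\ge\mu R^2$ with probability at least $1/2$.

**Remark 4.5.** On these instances $\ell=3\widehat L$ satisfies (3.1), so Corollary 4.2 is tight up to logarithms in $\widehat L$, $L$, $\mu$ and $R$ simultaneously. Take $R=1$ and $\widehat L=2L$. Then $\Omega(\kappa^{2/3})$ calls are necessary. For polynomial $s$, this rules out every bound of the form $\sqrt\kappa\,\mathrm{polylog}(d,\kappa,1/\epsilon)$ from random initialization. Taking $\mu=2\epsilon$ shows that the exponent $2/3$ in Theorem 4.1 is optimal.

## 5 Conclusions and Future Work

For rank-one solutions, with a gradient at the solution allowed to be of order $L$ or larger, we have determined up to logarithms how the worst-case complexity of factored methods depends on the initial distance. Nesterov's rate is available within distance about $\kappa^{-1/2}$. Beyond that distance, an extra factor $(\kappa R^2)^{1/6}$ is necessary and sufficient.

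Several questions remain. The lower bound does not cover $\nabla\mathcal L(M^*)=0$, as in noiseless matrix sensing. We have not shown that the dependence on $r$ and $\tau$ is optimal. Finally, TFGD is designed to establish the exponent. Its width and logarithmic factors are large, and we make no claim about its practical performance.

## A Proofs of the Main Theory

### A.1 Proof of Theorem 4.1

We work with $L=R=1$. Call a quantity *moderate* if it is at most $(2\Lambda d\ell(1+1/\epsilon))^{O(1)}$, with an absolute exponent. We choose $c_0$ so that each moderate quantity arising below is at most $e^{\Lambda/4}$. The parameter choices give

$$|z_j|^2\le x_0/5,\qquad |z_j|\le1/(5\Lambda),\qquad\rho^2\le\min\{1,\gamma/600\},\qquad\gamma\le4\ell,$$

and there are at most $\Lambda$ stages.

After padding and rotating, $\|U^*-U_0\|_F\le1$. Smoothness and $SU^*=0$ give

$$\mathcal G(U_0)-\mathcal L^*\le\|S\|_2+\tfrac12(2\|U_0\|_2+1)^2\le2\ell.\tag{A.1}$$

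We will maintain the invariant

$$\Phi(W,C)-\mathcal L^*\le\tfrac54\Delta,\qquad\|C-C_{\rm in}\|_F\le\Lambda^4,\tag{A.2}$$

where $C_{\rm in}$ is padded with zeros. It implies that $\|W-C\|_F\le2$ and that $\|C\|_F$ is moderate. The first three lemmas below assume that (A.2) has held up to the current step. All four are proved in Appendix B.

**Lemma A.1.** The output $X$ of ACCPROX has $\Phi(X,C)\le\Phi(W,C)$. Moreover, it satisfies (3.2), or $\lambda_{\min}(\Gamma(X))<-\gamma/2$, or $\|\nabla_W\Phi(X,C)\|_F\le3\gamma\rho$.

**Lemma A.2.** Outside a failure event of probability at most $6e^{-\Lambda}$ for each draw of $\Omega$, the following hold in every pass.

(a) If $\lambda_{\min}(\Gamma)<-\gamma/2$, then Step 3 appends a column.

(b) For every label $z$, we have $\|(I-P_{\mathcal K})T(zH)\|_2\le1+1/(\Lambda N)$.

**Lemma A.3.** Consider a twist with $\Gamma\succeq-\frac\gamma2I$. Let $C^+$ be the twisted center before new columns are appended. Then $\|H\|_2\le2$, and

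$$\|C-W-HC\|_F\le4\rho,\tag{A.3}$$

$$\|C^+-W\|_F^2\le(1-x_0/2)\|C-W\|_F^2+128\rho^2/x_0,\tag{A.4}$$

$$\|C^+\|_F^2\le\|C\|_F^2-2x_0\langle HC,C\rangle+2x_0\|HC\|_F^2,\tag{A.5}$$

$$(\Phi(W,C)-\mathcal L^*)/\gamma\le\langle HC,C\rangle-\langle H,M^*\rangle+6\rho^2.\tag{A.6}$$

The last lemma is the reason for the complex labels.

**Lemma A.4.** Let $H_1,\dots,H_K\in\mathbb S^d$ have spectral norms at most $2$, where $K\le\bar N$. Put $\Pi(z)=T(zH_K)\cdots T(zH_1)$ and $a=\|U_0\|_F+1$. If $B\ge1$ and $\|\Pi(z_j)\|_2\le B$ for all $j$, then

$$-2x_0\sum_k\langle H_k,M^*\rangle\le\sum_j\omega_j\|\Pi(z_j)U_0\|_F^2-\|U_0\|_F^2+\Lambda+10\eta a^2B^2.$$

We now prove the theorem on the event that no draw fails. We show by induction that each stage starts with $\Phi-\mathcal L^*\le\Delta$ and ends with $\Phi-\mathcal L^*\le\Delta/2$. The first stage starts correctly by (A.1). Passing to the next stage decreases $\gamma$ and so cannot increase $\Phi$.

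**Step 1: the invariant and the number of passes.** By smoothness, appending a column in Step 3 lowers $\Phi$ by at least $\gamma^2/16-\gamma^2/32=\gamma^2/32\ge\gamma\rho^2$. By Lemmas A.1 and A.2(a), every pass without a twist therefore lowers $\Phi$ by at least $\gamma\rho^2$.

At a twist, Lemma A.2(a) gives $\Gamma\succeq-\frac\gamma2I$. The appended bases have total squared norm at most $\rho^2$. By (A.4), the twist changes $\Phi$ by at most

$$-\tfrac12x_0\gamma\|C-W\|_F^2+129\gamma\rho^2/x_0.$$

The positive terms sum to at most $\Delta/4$ over a stage. This gives the first half of (A.2).

Since $\Phi\ge\mathcal L^*$, the decreases within a stage sum to at most $\frac54\Delta$. This has three consequences.

- The stage has at most $N+5\Delta/(4\gamma\rho^2)=O(N/x_0)$ passes.
- The columns appended to $C$ have total squared norm at most $10\Delta/\gamma+N\rho^2\le11$.
- Using (A.3), the twists of the stage satisfy
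$$x_0\sum\|HC\|_F^2=O(\Delta/\gamma)=O(1).\tag{A.7}$$

A twist moves $C$ by at most $\sqrt{x_0}\|HC\|_F$. By Cauchy–Schwarz, the twists of a stage move it by $O(\sqrt{N\Delta/\gamma})=O(\Lambda^2)$ in total. Summing over stages gives $\|C-C_{\rm in}\|_F=O(\Lambda^3)$. These estimates hold for every initial segment of the run, so (A.2) persists by induction on the steps.

**Step 2: the products are moderate.** Number the twists from the start of the run to the end of the current stage by $k=1,\dots,K$. Subscripts denote values at these twists, and $C_{\rm out}$ is the final center. Fix $j$, and put

$$\Pi_k=T(z_jH_K)\cdots T(z_jH_k),\qquad\Pi_{K+1}=I.$$

The basis appended at twist $k$ with label $z_j$ appears in $C_{\rm out}$ multiplied by $\Pi_{k+1}$. Hence

$$\|\Pi_{k+1}P_{\mathcal K_k}\|_2\le\sqrt{dJ}\,\|C_{\rm out}\|_F/\rho_k.$$

Split $T(z_jH_k)$ using $P_{\mathcal K_k}$ and $I-P_{\mathcal K_k}$. Lemma A.2(b) and $\|T(z_jH_k)\|_2\le3$ give

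$$\|\Pi_k\|_2\le\Big(1+\frac1{\Lambda N_k}\Big)\|\Pi_{k+1}\|_2+\frac{3\sqrt{dJ}\,\|C_{\rm out}\|_F}{\rho_k}.$$

The factors in parentheses have product at most $e$. So Lemma A.4 applies with a moderate $B$, and its last term is at most $1$.

**Step 3: the gap is halved.** Sum (A.5) over all twists and include the appended columns:

$$2x_0\sum_k\langle H_kC_k,C_k\rangle\le\|U_0\|_F^2+11\Lambda-\|C_{\rm out}\|_F^2+2x_0\sum_k\|H_kC_k\|_F^2 .$$

The initial blocks alone show that $\|C_{\rm out}\|_F^2\ge\sum_j\omega_j\|\Pi(z_j)U_0\|_F^2$. Add the inequality of Lemma A.4, and use (A.6) and (A.7):

$$\sum_{k=1}^K\frac{\Phi_k-\mathcal L^*}{\gamma_k}=O(\Lambda/x_0)=O(\Lambda^3).$$

All terms are nonnegative, and $N$ of them belong to the current stage. At one of these twists,

$$\Phi-\mathcal L^*=O(\Lambda^3\gamma/N)=O(\Delta/\Lambda),$$

which is at most $\Delta/4$. During the rest of the stage $\Phi$ rises by at most $\Delta/4$. This completes the induction, and the output has gap at most $\epsilon$.

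**Step 4: the cost.** A pass takes $\widetilde O(\sqrt{\ell/\gamma})$ calls, and computing $Q_0$ takes $\widetilde O(\sqrt{\ell/\Delta})$. So a stage takes

$$\widetilde O\big(\sqrt{\ell\gamma}/\Delta\big)=\widetilde O\big(\sqrt{\ell/\Delta}\,(1+1/\Delta)^{1/6}\big)$$

calls. Summing over stages and undoing the normalization gives the stated bound.

For the width, put $b=1+1/\epsilon\le2\ell/\epsilon$. Then $\bar N,J=\widetilde O(b^{1/3})$, $q=\widetilde O(b)$ and $n=\widetilde O(\sqrt{\ell/\epsilon}\,b^{-1/6})$. The width is therefore

$$\widetilde O\big(r_0J+\bar NJ\max(qn)\big)=\widetilde O\big(r_0(\ell/\epsilon)^2\big).$$

The number of draws up to the first failure is moderate, so a union bound makes the failure probability at most $\delta$. ∎

### A.2 Proof of Corollary 4.2

Put $R_j=2^{-j}R$, and suppose $D(U_j,U^*)\le R_j$. Since $\|U_j\|_2+R_j\le\|U_0\|_2+3R$, condition (3.1) holds for $U_j$ with $9\ell$ in place of $\ell$. Assumption 2.2 and smoothness along the ray through $M^*$ give $\mu\le L$, so $\mu\sigma_r^2\le\ell$.

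Run TFGD from $U_j$ to accuracy $\mu\sigma_r^2R_j^2/40$. By Assumption 2.2, the resulting matrix $M$ has $\|M-M^*\|_F^2\le\sigma_r^2R_j^2/20$. Let $U_{j+1}U_{j+1}^\top$ be its best rank-$r$ approximation. Then

$$\|U_{j+1}U_{j+1}^\top-M^*\|_F^2\le4\|M-M^*\|_F^2\le\sigma_r^2R_j^2/5.$$

Tu et al. (2016, Lemma 5.4) prove that $\|UU^\top-M^*\|_F^2\ge2(\sqrt2-1)\sigma_r^2D^2(U,U^*)$ for all $U\in\mathbb R^{d\times r}$. Hence $D(U_{j+1},U^*)\le R_{j+1}$.

By (A.1) in unnormalized form, $\mathcal G(U_j)-\mathcal L^*\le18\ell R_j^2$. So $O(\log(2\ell R^2/\epsilon))$ runs suffice. Divide $\delta$ among them and apply Theorem 4.1 to each. ∎

### A.3 Proof of Theorem 4.4

The notation of this subsection is independent of Section 3. The solution will spread its mass equally over $N+1$ *nodes*, joined by paths of length $w$ that are revealed one step per call. Any matrix that misses the last node must pay either for a varying amplitude or for violated constraints between nodes.

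**The construction.** Rescale so that $L=L_0$, the absolute constant of Lemma A.5 below. Set

$$N=\Big\lfloor\frac{(R^2/\mu)^{1/3}}{31}\Big\rfloor,\quad h^2=\frac{R^2}{3N},\quad g=\frac{h^2}{64N},\quad\theta=\frac{h^4}{512N},\quad\zeta=\frac{h^2}{12N},$$

$$G=\widehat L/8,\qquad w=\lfloor\sqrt{G/g}\rfloor,\qquad n=Nw.$$

For large $c'$ we have $N\ge2$, $w\ge1$ and $\mu\le1$. Also $\theta\ge6\mu R^2$, and

$$n\asymp N^2\sqrt G/R\asymp\sqrt{\widehat L/\mu}\,(LR^2/\mu)^{1/6}.$$

It suffices to rule out algorithms making at most $n-1$ calls.

Decompose $\mathbb R^d$ orthogonally into the line through $U_0$ and $n+1$ blocks $\mathbb R^m$, indexed $0,\dots,n$. Write $x_i$ for block $i$ of $x$. Let $O_0,\dots,O_{n-1}$ be independent Haar orthogonal $m\times m$ matrices. Fix a unit vector $e_0$ in block $0$, and place $e_{i+1}=O_ie_i$ in block $i+1$. The nodes are $v_b=e_{bw}$ for $0\le b\le N$.

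Let $a_i=\sqrt w$ if $w$ divides $i$, and $a_i=1$ otherwise. Define $A,E\in\mathbb S^d$ and $U^*$ by

$$x^\top Ax=G\sum_{i<n}\Big\|\frac{x_{i+1}}{a_{i+1}}-\frac{O_ix_i}{a_i}\Big\|_2^2,\qquad E=g\sum_{b=1}^N(v_{b-1}-v_b)(v_{b-1}-v_b)^\top,$$

$$U^*=U_0+\frac h{\sqrt w}\sum_{i=0}^na_ie_i .$$

Put $M^*=U^*U^{*\top}$, $M_0=U_0U_0^\top$ and $\varrho=\|M^*-M_0\|_F$. The number $\varrho$ is not random. Since $\|U^*-U_0\|_2^2\le(2N+1)h^2\le R^2$, we have $\varrho^2\le3R^2$. Define

$$c_0(M)=v_0^\top Mv_0-h^2,\qquad c_b(M)=(v_{b-1}-v_b)^\top Mv_b\quad(b\ge1),$$

$$\phi(M)=\tfrac12\sum_{b=0}^N(|c_b(M)|-\zeta)_+^2 .$$

The core of the instance is $\langle A,M\rangle+\phi(M)$. The remaining terms add strong convexity without moving the solution, and make large queries harmless.

Let $\psi_\theta(x)=\max_{0\le t\le1}(tx-\theta t^2/2)$. It equals $0$ for $x\le0$ and $x-\theta/2$ for $x\ge\theta$. Set

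$$Q(M)=\psi_\theta(\langle E,M\rangle+\theta)+\phi(M)+\tfrac\mu2\|M-2M_0+M^*\|_F^2-\tfrac32\theta,$$

$$F_1(M)=-\langle E,M\rangle+\tfrac\mu2\|M-M^*\|_F^2+\psi_\theta(Q(M)),$$

$$F_2(M)=64\|M-M_0\|_F^2-300,$$

$$\mathcal L(M)=\langle A,M\rangle+F_1(M)+\psi_1\big(F_2(M)-F_1(M)\big).$$

**Lemma A.5.** There is an absolute constant $L_0\ge4$ such that the following hold.

(a) $\mathcal L$ is $\mu$-strongly convex and $L_0$-smooth. The solution of (1.1) is $M^*$, with $\mathcal L^*=0$ and $\|\nabla\mathcal L(M^*)\|_2\le4G$.

(b) If $\|M-M_0\|_F\ge4$, then $\mathcal L$ has the same value and gradient at $M$ as $\langle A,\cdot\rangle+F_2-\frac12$.

(c) If $M\succeq0$ and $v_N^\top Mv_N\le\zeta$, then $\mathcal L(M)\ge\theta/2$. Moreover, $F_1$ has the same value and gradient at $M$ as
$$\phi+\mu\|\cdot-M_0\|_F^2+\mu\varrho^2-\tfrac32\theta.\tag{A.8}$$

Part (a) and the definition of $U^*$ give the first assertion of the theorem. For the second, we condition on the algorithm's random bits and so assume it is deterministic. Adding dummy calls, we treat its output as the $n$-th query.

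**A simulated oracle.** Before round $k$, the simulator knows $e_0,\dots,e_{k-1}$. On the query $(U_k,V_k)$ it does four things.

1. For every $i$, it evaluates $O_i$ on block $i$ of every column of $U_k$ and $V_k$.
2. For every $i$, it evaluates $O_i^\top$ on block $i+1$ of these columns. It now knows $AU_k$ and $AV_k$.
3. It answers the query. If $\|U_kU_k^\top-M_0\|_F\ge4$, it uses Lemma A.5(b). Otherwise it replaces $F_1$ by (A.8) and drops from $\phi$ all terms with $bw\ge k$.
4. It evaluates $e_k=O_{k-1}e_{k-1}$.

At any time, $O_i$ is known on a subspace $\mathcal A_i$ of dimension at most $q:=4sn+1$. Given the simulator's history, the $O_i$ are independent, and each is uniform among the orthogonal maps with the known restriction. This follows by induction from Haar invariance, because each evaluation is made at a vector determined by the preceding history. Define

$$\pi_i=\mathbb E\|P_{\mathcal A_i}e_i\|_2^2=\mathbb E\|P_{O_i\mathcal A_i}e_{i+1}\|_2^2,\qquad\upsilon=\frac q{m-q}.$$

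For every subspace $\mathcal Z$ of dimension at most $q$ that is determined by the history,

$$\mathbb E\|P_{\mathcal Z}e_{i+1}\|_2^2\le\pi_i+\upsilon.\tag{A.9}$$

To see this, enlarge $\mathcal Z$ to $\mathcal Z+O_i\mathcal A_i$ and condition also on $O_0,\dots,O_{i-1}$. The component of $e_{i+1}$ in $O_i\mathcal A_i$ contributes $\pi_i$. The other component has norm at most one and is uniformly oriented in a space of dimension at least $m-q$. The enlarged $\mathcal Z$ meets that space in at most $q$ dimensions.

In item 1, the new $\mathcal A_i$ is determined in advance. By (A.9), for $i\ge1$ the new $\pi_i$ is at most the old $\pi_{i-1}$ plus $\upsilon$. In item 2, the new $O_i\mathcal A_i$ is determined in advance, so $\pi_i$ grows by at most $\upsilon$. Item 4 changes only $\pi_{k-1}$. By induction, after round $k$ we have $\pi_i\le2k\upsilon$ for all $i\ge k$.

Apply (A.9) just before round $k$, to the span of the $i$-th blocks of the columns of $U_k$. This gives

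$$\mathbb E\|P_{\operatorname{range}(U_k)}e_i\|_2^2\le2n\upsilon\qquad(1\le k\le i\le n).$$

By Markov's inequality, all these projections have norm at most $\zeta/10$ with probability at least $1-200n^3\upsilon/\zeta^2$. This is at least $1/2$ for $m=q+\lceil400qn^3/\zeta^2\rceil$. Since $R^2\ge\mu/L$, the resulting dimension is at most $s(\widehat L/\mu)^{c'}$ for large $c'$.

**Conclusion.** Work on this event, and let $M=U_kU_k^\top$. If $\|M-M_0\|_F<4$, then $\|M\|_2\le5$, so $\|Me_i\|_2\le\zeta/2$ for all $i\ge k$. Hence $v_N^\top Mv_N\le\zeta$, and $|c_b(M)|<\zeta$ whenever $bw\ge k$. The dropped terms of $\phi$ thus have zero value and gradient. By Lemma A.5, every simulated answer is correct, so the real and simulated runs coincide.

For the output $M$ there are two cases. If $\|M-M_0\|_F<4$, then $\mathcal L(M)\ge\theta/2\ge3\mu R^2$. Otherwise $\|M-M^*\|_F\ge2$, and strong convexity gives $\mathcal L(M)\ge2\mu$. ∎

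## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

**Smoothness.** Consider the ball of radius $2\Lambda^4$ about $C_{\rm in}$. After zero padding, it contains the minimizer $[\sqrt{\omega_j}U^*]_j$ of $\mathcal G$. On this ball, $\|X\|_2=O(\Lambda^4\sqrt\ell)$ and $\|\Gamma(X)\|_2=O(\Lambda^8\ell)$. So $\nabla f$ is $O(\Lambda^8\ell)$-Lipschitz there and has norm $O(\Lambda^{12}\ell)$.

A step of size $1/\bar\ell$ from any $Y$ with $\|Y-W\|_F\le2$ therefore has length $O(\Lambda^3)$. It stays in the ball and lowers $f$ by at least $\|\nabla f(Y)\|_F^2/(2\bar\ell)$.

**Approximate convexity.** Put $E=X-Y$. Viewing factors as real, $XX^\top-YY^\top=YE^\top+EY^\top+EE^\top$. Then (2.1) gives

$$\begin{aligned}\mathcal G(X)-\mathcal G(Y)-\langle\nabla\mathcal G(Y),E\rangle&\ge\langle\Gamma(Y),EE^\top\rangle+\tfrac12\|\Gamma(X)-\Gamma(Y)\|_F^2\\&\ge\lambda_{\min}(\Gamma(X))\|E\|_F^2-\tfrac12\|E\|_F^4.\end{aligned}\tag{B.1}$$

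**Contraction.** Put $\mathcal E_k(Z)=f(X_k)-f(Z)+\gamma\|V_k-Z\|_F^2$ and $g_k=\nabla f(Y_k)$. Convexity of the squared norm and the identity $\alpha(V_k-Y_k)=Y_k-X_k$ give

$$\begin{aligned}\gamma\|V_{k+1}-Z\|_F^2\le{}&(1-\alpha)\gamma\|V_k-Z\|_F^2+\alpha\gamma\|Y_k-Z\|_F^2\\&+\langle g_k,(1-\alpha)X_k+\alpha Z-Y_k\rangle+\|g_k\|_F^2/(2\bar\ell).\end{aligned}$$

Suppose $\|Y_k-W\|_F\le2$, and that (3.3) fails for both $(X_k,Y_k)$ and $(Z,Y_k)$. Adding the descent inequality then yields

$$\mathcal E_{k+1}(Z)\le(1-\alpha)\mathcal E_k(Z).\tag{B.2}$$

**The three outcomes.** For $i\le m$ we have $f(X_i)\le f(W)=\Phi(W,C)$. If (3.2) fails for $X_i$, it follows that $\|X_i-W\|_F\le\rho$ and $\mathcal E_0(X_i)\le2\gamma\rho^2$.

Suppose no test has succeeded before $Y_k$ is produced, and that all earlier $Y_j$ lie within $2\rho$ of $W$. Iterating (B.2) with $Z=X_k$ gives $\|V_k-X_k\|_F^2\le2\rho^2$. Thus $\|Y_k-X_k\|_F\le\rho$, and $Y_k$ also lies within $2\rho$ of $W$. By induction this holds for every $Y_k$ produced. If $X_{m+1}$ is produced, the descent inequality gives $f(X_{m+1})\le f(X_m)$, so the bounds above apply to it as well. In particular, the output never increases $\Phi$.

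If the method stops by (3.3), then $\|X_i-Y_j\|_F^2\le9\rho^2\le\gamma$. The quadratic terms of $f$ add $2\gamma\|E\|_F^2$ to the left side of (B.1). So (3.3) forces $\lambda_{\min}(\Gamma(X_i))<-\gamma/2$.

If no test succeeds, then

$$\frac{\|\nabla f(X_m)\|_F^2}{2\bar\ell}\le\mathcal E_m(X_{m+1})\le2\gamma\rho^2(1-\alpha)^m .$$

Hence $\|\nabla f(X_m)\|_F\le\gamma\rho$, and $\|\nabla_W\Phi(X_m,C)\|_F\le3\gamma\rho$. ∎

### B.2 Proof of Lemma A.2

We use Corollary 10.9 of Halko et al. (2011), with target rank and oversampling both equal to $q\ge4$. For a fixed matrix $A$, with probability at least $1-6e^{-q}$,

$$\|(I-P_{\operatorname{range}(A\Omega)})A\|_2=O\Big(\sigma_{q+1}(A)+q^{-1/2}\big(\textstyle\sum_{j>q}\sigma_j^2(A)\big)^{1/2}\Big).\tag{B.3}$$

By (2.1) and (A.2), both $\Gamma$ and $\Gamma_0$ are within $2\sqrt\Delta$ of $S\succeq0$ in the Frobenius norm. In particular, $\Gamma_0$ has at most $256\Delta/\nu^2\le q$ eigenvalues below $-\nu/8$.

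Let $P=P_{\mathcal Q}$, and let $P_-$ be the spectral projector of $\Gamma_0$ for $(-\infty,-\nu/4]$. The matrix $A=p_{\nu/8}(\Gamma_0+\frac\nu4I)$ has $\sigma_{q+1}(A)\le\eta$. Also $P_-=AA'$ for some $A'$ with $\|A'\|_2\le1$. So (B.3) gives $\|(I-P)P_-\|_2=O(\eta\sqrt d)$. Applied to $\Gamma-\Gamma_0$, it gives $\|(I-P)(\Gamma-\Gamma_0)\|_2=O(\sqrt{\Delta/q})$.

The symmetric matrix $E=\Gamma-\Gamma_0+P_-\Gamma_0$ therefore has $\|E\|_2\le6\sqrt\Delta$ and $\|(I-P)E\|_2\le\nu/4$. Writing

$$\Gamma=(I-P_-)\Gamma_0+PEP+(I-P)E+PE(I-P),$$

we obtain

$$-\nu I\preceq\Gamma':=\Gamma+6\sqrt\Delta\,P\preceq\bar\ell I.\tag{B.4}$$

(a) Let $u$ be a unit eigenvector of $\Gamma$ with eigenvalue below $-\gamma/2$. By (B.4), $\|Pu\|_2^2\ge\gamma/(24\sqrt\Delta)$. The vector $v=p_{\gamma/4}(\Gamma+\frac\gamma2I)Pu$ lies in $\mathcal K$. Expanding it in the eigenvectors of $\Gamma$ gives

$$v^\top(\Gamma+\tfrac\gamma4I)v\le-\tfrac\gamma4\|Pu\|_2^4+2\bar\ell\eta^2<0.$$

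(b) We have $\Gamma'^k-\Gamma^k=\sum_{i<k}\Gamma^i(\Gamma'-\Gamma)\Gamma'^{k-1-i}$, whose range lies in $\mathcal K$ for $k\le2n$. Since $T(zh(\cdot))$ has degree $2n$,

$$(I-P_{\mathcal K})T(zh(\Gamma))=(I-P_{\mathcal K})T(zh(\Gamma')).$$

For real $y$ and $\varphi$, we have $|T(\mathrm iy)|^2=1-y^2+y^4$ and $|T(e^{\mathrm i\varphi})|=|2\cos\varphi-1|$. By the maximum principle,

$$|T(u)|\le1\qquad\text{whenever }|u|\le1\text{ and }\operatorname{Re}u\ge0.\tag{B.5}$$

This covers the nonnegative eigenvalues of $\Gamma'$. For $\lambda\in[-\nu,0]$, we have $|h(\lambda)|\le2/N$, and so $|T(zh(\lambda))|\le1+4|z|/N\le1+1/(\Lambda N)$. ∎

### B.3 Proof of Lemma A.3

Let $H^\circ=\Gamma(\Gamma+\gamma I)^{-1}$. From $\Gamma\succeq-\frac\gamma2I$ we get

$$\|H^\circ\|_2\le1,\qquad0\preceq I-H^\circ\preceq2I,\qquad\gamma H^\circ\preceq\Gamma,\qquad\|H-H^\circ\|_2\le\eta.$$

Put $\xi=\gamma^{-1}\Gamma W+W-C$. The test in Step 4 says that $\|\xi\|_F\le\frac32\rho$. Since $C-W=H^\circ C-(I-H^\circ)\xi$ and $\eta\|C\|_F\le\rho$, we obtain (A.3).

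On the columns with label $z$,

$$C^+-W=(C-W-HC)+\big((1-z)I+z^2H\big)HC.$$

The matrix in the second term has norm at most $1-x_0+\frac52|z|^2\le1-x_0/2$. Hence $\|C^+-W\|_F\le(1-x_0/2)\|C-W\|_F+8\rho$. Convexity of the square gives (A.4).

For $|u|\le1$, we have $|T(u)|^2\le1-2\operatorname{Re}u+6|u|^2$. Every label has real part $x_0$ and satisfies $6|z|^2\le2x_0$. Diagonalizing $H$ gives (A.5).

Finally, the quadratic $X\mapsto\langle\Gamma X,X\rangle+\gamma\|X-C\|_F^2$ has minimum value $\gamma\langle H^\circ C,C\rangle$. Its value at $W$ exceeds this by $\gamma\langle(I-H^\circ)\xi,\xi\rangle\le\frac92\gamma\rho^2$. Convexity of $\mathcal L$ gives $\mathcal G(W)-\mathcal L^*\le\langle\Gamma W,W\rangle-\langle\Gamma,M^*\rangle$. Together with $\Gamma\succeq\gamma H^\circ$, these yield

$$(\Phi(W,C)-\mathcal L^*)/\gamma\le\langle H^\circ C,C\rangle-\langle H^\circ,M^*\rangle+\tfrac92\rho^2 .$$

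Replacing $H^\circ$ by $H$ costs at most $\eta(\|C\|_F^2+\operatorname{tr}M^*)\le\rho^2$. This proves (A.6). ∎

### B.4 Proof of Lemma A.4

Let $E=U^*-U_0$, so that $\|E\|_F\le1$. For $\zeta=x+\mathrm it$ in the strip $0\le x\le1$, define

$$V(\zeta)=U_0+\eta^\zeta E,\qquad\chi(\zeta)=e^{\eta(1-\cos\zeta)},$$

$$b(\zeta)=\|U_0\|_F^2+\|E\|_F^2+2\operatorname{Re}(\eta^\zeta)\langle U_0,E\rangle,$$

$$g(\zeta)=\|\chi(\zeta)\Pi(x_0\zeta)V(\zeta)\|_F^2-b(\zeta).$$

The function $b$ is bounded and harmonic, so $g$ is subharmonic. Moreover,

$$b(\zeta)-\|V(\zeta)\|_F^2=(1-\eta^{2x})\|E\|_F^2\ge0.\tag{B.6}$$

Hence $g(\zeta)\le0$ wherever $\|\chi(\zeta)\Pi(x_0\zeta)\|_2\le1$. This happens in two regions.

- For $x=0$ and $|t|\le\Lambda$, it follows from (B.5) and $|\chi(\mathrm it)|\le1$.
- For $|t|\ge\Lambda$, we have $\|\Pi(x_0\zeta)\|_2\le e^{\bar N(1+|t|)}$. Since $\cos x\ge\frac12$, we also have $|\chi(\zeta)|\le\exp(1-e^{|t|/2}/4)$. The product is at most one because $\bar N\le e^{\Lambda/4}$.

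In particular, $g$ is bounded on the strip and nonpositive on its left side. Comparison with the Poisson integral of the strip gives, for $0<x<1$,

$$g(x)\le\int_{-\Lambda}^{\Lambda}\frac{\sin\pi x}{2(\cosh\pi t+\cos\pi x)}\,g(1+\mathrm it)\,dt .$$

Now $g(0)=0$, $\chi'(0)=0$, $\Pi'(0)=-\sum_kH_k$ and $V(0)=U^*$. Divide by $x$ and let $x\downarrow0$. Using (B.6) and $2\log\eta=-\Lambda$, we obtain

$$-2x_0\sum_k\langle H_k,M^*\rangle-\Lambda\|E\|_F^2\le\int_{-\Lambda}^\Lambda\beta(t)\,g(1+\mathrm it)\,dt.\tag{B.7}$$

On the right side of the strip, $|\chi|\le e^\eta$ and $|\eta^\zeta|=\eta$. With $z=x_0(1+\mathrm it)$, Young's inequality gives

$$g(1+\mathrm it)\le(1+4\eta)\|\Pi(z)U_0\|_F^2+3\eta\|\Pi(z)E\|_F^2-\|U_0\|_F^2+2\eta a.$$

This upper bound is a polynomial in $t$ of degree at most $4\bar N$, so the quadrature rule is exact for it. Put

$$X=\sum_j\omega_j\|\Pi(z_j)U_0\|_F^2-\|U_0\|_F^2,\qquad\bar\omega=\int_{-\Lambda}^\Lambda\beta(t)\,dt\in[1-\eta,1].$$

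The integral in (B.7) is then at most $\bar\omega(X+9\eta a^2B^2)$. Since $X\ge-a^2$, this is at most $X+10\eta a^2B^2$. ∎

### B.5 Proof of Lemma A.5

**Smoothness and convexity of $F_1$.** The matrix $E$ has rank at most $N$ and spectral norm at most $4g$. So $\|E\|_F^2\le16Ng^2=2\theta\le1$, and the first term of $Q$ is $2$-smooth. The linear part of $M\mapsto(c_b(M))_b$ has squared operator norm at most $2$, so $\phi$ is $2$-smooth.

Thus $Q$ is convex, $5$-smooth and at least $-\frac32\theta$. It follows that $\|\nabla Q\|_F^2\le10(Q+\frac32\theta)\le25\theta$ wherever $Q\le\theta$. The function $\psi_\theta$ is convex, with $0\le\psi_\theta'\le1$. Its second derivative is $1/\theta$ on $(0,\theta)$ and zero outside $[0,\theta]$. Differentiating along lines shows that $\psi_\theta\circ Q$ is convex and $30$-smooth. So $F_1$ is $\mu$-strongly convex and $31$-smooth.

**Part (b).** We have $EU^*=0$ and $c_b(M^*)=0$ for all $b$. Hence $Q(M^*)=2\mu\varrho^2-\theta\le0$, which gives $F_1(M^*)=0$ and $\nabla F_1(M^*)=-E$.

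Put $y=\|M-M_0\|_F$. Then $\|M-M^*\|_F\le y+2$, and so $F_1(M)\le16(y+2)^2\le32y^2+128$. For $y\ge4$ this gives $F_2-F_1\ge1$, which proves (b).

**Part (a).** The function

$$F_1+\psi_1(F_2-F_1)=\max_{0\le t\le1}\big[(1-t)F_1+tF_2-t^2/2\big]$$

is a maximum of $\mu$-strongly convex functions. Where $0\le F_2-F_1\le1$ we have $y\le4$, so $\nabla(F_2-F_1)$ is bounded there by an absolute constant. Hence $\mathcal L$ is $\mu$-strongly convex and $L_0$-smooth for an absolute $L_0$.

Project the $i$-th term of $x^\top Ax$ onto $e_{i+1}$, and apply Cauchy–Schwarz along each path of $w$ steps. This gives

$$x^\top Ax\ge\frac G{w^2}\sum_{b=1}^N(v_b^\top x-v_{b-1}^\top x)^2\ge x^\top Ex.$$

Also $AU^*=0$ and $\|A\|_2\le4G$. Since $F_2(M^*)<0=F_1(M^*)$, we get $\mathcal L(M^*)=0$ and $\nabla\mathcal L(M^*)=A-E$. This matrix is positive semidefinite, has norm at most $4G$, and annihilates $U^*$. So $M^*$ solves (1.1).

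**Part (c).** For every $M\in\mathbb S^d$, telescoping gives

$$v_0^\top Mv_0-v_N^\top Mv_N=2\sum_{b=1}^Nc_b(M)+\langle E,M\rangle/g.$$

If $v_N^\top Mv_N\le\zeta$, then

$$h^2\le2\sum_{b=0}^N(|c_b(M)|-\zeta)_++(2N+2)\zeta+\frac{\langle E,M\rangle}g\le4\sqrt{N\phi(M)}+\frac{h^2}2+\frac{\langle E,M\rangle}g .$$

So at least one of $\phi(M)$ and $\langle E,M\rangle$ is at least $h^4/(256N)=2\theta$. For $M\succeq0$ both are nonnegative, and therefore

$$Q(M)=\langle E,M\rangle+\phi(M)+\tfrac\mu2\|M-2M_0+M^*\|_F^2-\theta\ge\theta.$$

It follows that $\mathcal L(M)\ge\langle A-E,M\rangle+\psi_\theta(Q(M))\ge\theta/2$.

At such an $M$, both occurrences of $\psi_\theta$ have arguments at least $\theta$. There $\psi_\theta$ agrees with $x\mapsto x-\theta/2$ in value and derivative. The terms $\langle E,M\rangle$ in $F_1$ therefore cancel, and the parallelogram identity

$$\tfrac\mu2\|M-M^*\|_F^2+\tfrac\mu2\|M-2M_0+M^*\|_F^2=\mu\|M-M_0\|_F^2+\mu\varrho^2$$

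gives (A.8). ∎
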